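\documentclass{article}
\usepackage{a4wide,amssymb,amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Two-colorings of finite grids: one formula for \\ the Gallai homothety numbers of rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
Dumitru and Prunescu used SAT solvers to compute the two-color Gallai homothety numbers of the square and of the $1\times k$ rectangles, $2\le k\le 5$. We show that the number for the axes-parallel $a\times b$ rectangle, with integers $1\le a\le b$, is $\max(14a,13b)+1$. The lower bound is proved by hand from the quadratic residues modulo $13$. The upper bound is a short deduction from Bacher and Eliahou's computer-assisted theorem on the $15\times14$ grid, which we cite and do not reprove. The formula confirms the reported values $15$, $27$, $40$ and $66$, and corrects the value for $k=4$ from $52$ to $53$. Without a computer, we also refute the value $28$ reported for $1\times4$ rectangles in both axes-parallel positions, obtain the homothety number of the equilateral triangle, and improve the reported lower bounds for hexagons and cubes. Similarity numbers are not treated.
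\vspace{2mm}

{\bf M.S.C.-Classification}: 05D10, 05C15, 11A15
\end{abstract}

\section{Introduction}

Van der Waerden's Theorem finds arbitrarily long monochromatic arithmetic progressions in every finite coloring of the integers. Its extension to higher dimension concerns the {\bf homothetic} images of a finite set $A\subset\Z^n$, that is, the sets $z+dA$ with $z\in\Z^n$ and an integer {\bf ratio} $d\ge1$.

\begin{theo}[Gallai, see \cite{GRS}]
Given a finite $A\subset\Z^n$ and $c\ge1$, if $m$ is large enough, then every $c$-coloring of $\{0,\dots,m-1\}^n$ is constant on some homothetic image of $A$.
\end{theo}

As in Dumitru and Prunescu \cite{DP}, the least such $m$ is called the {\bf Gallai Homothety Number} $\Gamma(A,c)$. We put
$$S_m=\{0,\dots,m-1\}^2,\qquad R_{a,b}=\{0,a\}\times\{0,b\},\qquad R_k=R_{1,k},\qquad \square=R_{1,1}.$$
A {\bf square} always means a homothetic image of $\square$.

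The homothety numbers stated in \cite{DP} are $5$ for the equilateral triangle, $15$ for the square, and $27$, $40$, $52$, $66$ for $R_2,\dots,R_5$. The last four form Theorem 6.3 of that paper, which is our main subject. Each is obtained there from its own computer-found coloring and its own SAT refutation, with up to $4356$ variables. That theorem cannot be proved as printed, because the value $52$ is wrong. We prove the following corrected and more general statement.

\begin{theo}\label{main}
For all integers $1\le a\le b$,
$$\Gamma(R_{a,b},2)=\max(14a,13b)+1.$$
In particular $\Gamma(\square,2)=15$, and $\Gamma(R_k,2)=13k+1$ for every $k\ge2$.
\end{theo}

The method is to regard a rectangle as a square in a stretched grid. All the lower bounds then come from one coloring, which asks whether $x+5y$ is a quadratic residue modulo $13$. This half of the proof, including the refutation of $52$, is self-contained. All the upper bounds come from one published fact about $210$ points, due to Bacher and Eliahou \cite{BE} and quoted as Theorem~\ref{th:BE}. So no computation about rectangles is needed. However, {\it the upper bound is not a computer-free result}: its difficulty lies entirely in the quoted theorem, for which we have no proof by hand.

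The value $\Gamma(\square,2)=15$ is due to \cite{BE}, as are colorings of the $14\times14$ grid and of an infinite strip of width $13$ without monochromatic squares. Earlier, Axenovich and Manske \cite{AM} studied three- and four-point sets and related them to van der Waerden numbers. Coloring by power residues is the method of Folkman and Rabung \cite{Rab}. The form used here is Condition (R) of Mouhib \cite{M2}, who applies it to Hales--Jewett numbers and also exploits the free choice of color on multiples of the prime. His example modulo $13$ is an affine image of our set $\{0,1,5,6\}$, which itself occurs in \cite{M1}. The one-dimensional form of the stretching argument is Lemma 4.4 of \cite{M1}, credited there for three points to Brown, Landman and Mishna. What we add is the combination of these tools into Theorem~\ref{main}, and the corrections to \cite{DP}.

Theorem~\ref{main} needs only Lemma~\ref{residue}, Lemma~\ref{mixed}(1) and Section~\ref{sec:squares}. The other sections treat triangles, rectangles in two positions, hexagons and cubes. We neither confirm nor refute the similarity numbers of \cite{DP}.

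\medskip
{\bf Open question 1}: {\it Can Theorem~\ref{th:BE} be proved by hand, at least with $27$ columns instead of $15$?}

{\bf Open question 2}: {\it What is the exact value of the number $\theta_4\ge29$ of Theorem~\ref{th:both}?}

\section{Monochromatic subsets}

Let $p$ be an odd prime and let $\chi$ be the Legendre symbol modulo $p$. A set $P\subseteq\F_p$ is {\bf mixed} if $\chi$ takes both values $+1$ and $-1$ on every translate $t+P$. If $P$ is mixed and $e\ne0$, then $f+eP$ is mixed too. Indeed, its translates are the sets $e(t+P)$, and $\chi$ is multiplicative.

Let $\lambda:\Z^n\to\F_p$ be additive. A {\bf residue coloring} for $\lambda$ makes $z$ black if $\chi(\lambda(z))=1$ and white if $\chi(\lambda(z))=-1$. The points with $\lambda(z)=0$ are {\bf free}: each of them may get either color.

\begin{lemma}[compare \cite{Rab,M2}]\label{residue}
If $\lambda(A)$ is mixed and $p\nmid d$, then no set $z+dA$ is monochromatic in a residue coloring for $\lambda$.
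\end{lemma}

{\bf Proof}: The set $\lambda(z+dA)=\lambda(z)+d\lambda(A)$ is mixed, so $\chi$ takes both signs on it. \qed

\begin{lemma}\label{mixed}
{\rm(1)} The set $\{0,1,5,6\}$ is mixed modulo $13$. {\rm(2)} The set $\{0,1,2,3\}$ is mixed modulo $7$ and modulo $11$.
\end{lemma}

{\bf Proof}: The values of $\chi$ are:
$$\begin{array}{c|ccccccccccccc}
t&0&1&2&3&4&5&6&7&8&9&10&11&12\\ \hline
p=13&0&+&-&+&+&-&-&-&-&+&+&-&+\\
p=11&0&+&-&+&+&+&-&-&-&+&-&&\\
p=7&0&+&+&-&+&-&-&&&&&&
\end{array}$$
(1) Modulo $13$, the pair $\{t,t+1\}$ lacks the sign $-$ exactly for $t\in\{0,3,9,12\}$, and lacks the sign $+$ exactly for $t\in\{5,6,7\}$. If $\{t,t+1,t+5,t+6\}$ lacked a sign, then $t$ and $t+5$ would lie in the same list. But adding $5$ turns the first list into $\{5,8,1,4\}$ and the second into $\{10,11,12\}$.

(2) In the last two rows, any four cyclically consecutive entries include both signs. \qed

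\section{Triangles}

Let $\theta=e^{\pi i/3}$. For $0\le i\le j<m$ we write $ij$ for the point $i+(j-i)\theta$. These points form the triangular grid $T_m$, whose bottom row is $00,11,22,\dots$ In this section a {\bf triangle} is a homothetic image of $\{0,1,\theta\}$. It consists of two points $ij$ and $kl$ of one row, with $i<k$, and their apex $il$. The number $\Gamma(\triangle,2)$ is defined using the grids $T_m$.

\begin{theo}[\cite{DP}]
$\Gamma(\triangle,2)=5$.
\end{theo}

{\bf Proof}: Color the rows of $T_4$, from the bottom, by WWBB, BWW, WB, W. Only three pairs in a common row have equal colors, and each has an apex of the other color.

Suppose now that $T_5$ is colored with no monochromatic triangle. Its bottom row has no monochromatic arithmetic progression $ii,jj,kk$, since $ij,jk,ik$ would then be a triangle of the other color. Two corners of $T_5$ agree, so by symmetry $00$ and $44$ are white. Hence $22$ is black, and one of $11$, $33$ is white. After a reflection, $11$ is white. Thus $01$, $14$ and $04$ are black.

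Now $\{01,34,04\}$ makes $34$ white, $\{33,44,34\}$ makes $33$ black, $\{22,33,23\}$ makes $23$ white, and $\{23,34,24\}$ makes $24$ black. The triangles $\{02,24,04\}$, $\{13,24,14\}$ and $\{03,14,04\}$ make $02$, $13$ and $03$ white. These three points form a triangle, a contradiction. \qed

\section{Squares}\label{sec:squares}

Define a coloring $w$ of $\Z^2$ by
$$w(x,y)\text{ is black}\iff x+5y\equiv\pm1,\pm3,\pm4 \pmod{13}\quad\text{or}\quad(x,y)=(0,0).$$

\begin{theo}\label{th:w}
Under $w$, no square of side at most $12$ is monochromatic, and no square contained in $S_{14}$ is monochromatic.
\end{theo}

{\bf Proof}: The coloring $w$ is a residue coloring for $\lambda(x,y)=x+5y$ modulo $13$, and $\lambda(\square)=\{0,1,5,6\}$. Lemmas~\ref{residue} and~\ref{mixed} give the first claim. The only larger square in $S_{14}$ is $\{0,13\}^2$, in which $(0,0)$ is black and $(13,0)$ is white. \qed

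\medskip
In the other direction we quote the following result, obtained by exhaustive computer search.

\begin{theo}[Bacher--Eliahou \cite{BE}]\label{th:BE}
Every $2$-coloring of $\{0,\dots,14\}\times\{0,\dots,13\}$ contains a monochromatic square.
\end{theo}

\section{Rectangles}

\noindent{\bf Homothety case.} Fix $1\le a\le b$ and put $M=\max(14a,13b)$.

\medskip
{\bf Proof of Theorem~\ref{main}}: The map
$$\pi(x,y)=(\lfloor x/a\rfloor,\lfloor y/b\rfloor)$$
sends each rectangle $z+dR_{a,b}$ onto the square $\pi(z)+d\,\square$. Color $S_M$ by $w\circ\pi$ and consider such a rectangle in $S_M$. If $M=13b$, then $db<13b$, so its image has side $d\le12$. If $M=14a$, then its image lies in $S_{14}$, because $a\le b$. In both cases Theorem~\ref{th:w} shows that the rectangle is not monochromatic. Hence $\Gamma(R_{a,b},2)>M$.

Conversely, let $s$ be any $2$-coloring of $S_{M+1}$. Then $s'(i,j)=s(ai,bj)$ is defined for $0\le i\le14$ and $0\le j\le13$. By Theorem~\ref{th:BE}, $s'$ is constant on some square $(i,j)+d\,\square$. So $s$ is constant on $(ai,bj)+dR_{a,b}$. \qed

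\begin{cor}
$\Gamma(R_2,2)=27$, \ $\Gamma(R_3,2)=40$, \ $\Gamma(R_4,2)=53$, \ $\Gamma(R_5,2)=66$.
\end{cor}

In particular, the coloring $w(x,\lfloor y/4\rfloor)$ of $S_{52}$ satisfies the formula $\Xi^{(4)}_{52}$, which Theorem 6.3 of \cite{DP} declares unsatisfiable.

The two maps in the proof also show that $\Gamma(R_k,2)\le13k+1$ holds if and only if every $2$-coloring of the grid with $14$ rows and $13k+1$ columns contains a monochromatic square. A statement of the type of Theorem~\ref{th:BE} is therefore implicit in every proof of these values.

\medskip
\noindent{\bf Both axes-parallel positions.} Let $\theta_k$ be the least $m$ such that every $2$-coloring of $S_m$ contains a monochromatic homothetic image of $R_k$ or of $R_k'=\{0,k\}\times\{0,1\}$. Theorem 6.2 of \cite{DP} states that $\theta_2=23$, $\theta_3=27$ and $\theta_4=28$. The last value is also wrong.

\begin{theo}\label{th:both}
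$\theta_2\ge23$ and $\theta_4\ge29$.
\end{theo}

{\bf Proof}: The map $\lambda(x,y)=x+y$ sends both $R_k$ and $R_k'$ to $\{0,1,k,k+1\}$. For $k=2$ this set is mixed modulo $p=11$. For $k=4$ it equals $4\cdot\{0,1,2,3\}$ modulo $p=7$, so it is mixed as well. A homothetic image of $R_k$ or $R_k'$ in $S_{kp}$ has ratio $d<p$. By Lemma~\ref{residue}, $\theta_k>kp$. \qed

\medskip
We do not decide whether $\theta_2=23$ and $\theta_3=27$.

\section{Lower bounds for hexagons and cubes}

A {\bf hexagon} of side $d$ in $\Z+\Z\theta$ is a set $z+d\{\pm1,\pm\theta,\pm(\theta-1)\}$. In \cite{DP}, its Gallai number is defined using windows of $m$ consecutive rows with $m$ points each. SAT solving gives there the lower bounds $95$ for hexagons and $181$ for cubes. Lemma~\ref{residue} yields both by hand.

\begin{theo}
A strip of $106$ consecutive rows of the triangular lattice has a $2$-coloring with no monochromatic hexagon. So the Gallai number for hexagons is at least $107$.
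\end{theo}

{\bf Proof}: The quadratic residues modulo $53$ are
$$\pm\{1,4,6,7,9,10,11,13,15,16,17,24,25\}.$$
Thus $\{t,t+1,t+2\}$ lacks the sign $-$ exactly for $t\in\{9,15,36,42,52\}$, and lacks the sign $+$ exactly for $t\in\{18,19,20,21,30,31,32,33\}$. Neither list has two members differing by $4$ modulo $53$. So $\{0,1,2,4,5,6\}$ is mixed, and so is its translate $\{\pm1,\pm2,\pm3\}$. The latter is the image of the unit hexagon under $\lambda(x+y\theta)=x+3y$. A hexagon of side $d$ spans $2d+1$ rows, so inside the strip $d\le52$, and Lemma~\ref{residue} applies. \qed

\begin{theo}
$\Gamma(\{0,1\}^3,2)\ge183$.
\end{theo}

{\bf Proof}: Modulo $181$ one has $\chi(-t)=\chi(t)$, and $\chi(1),\dots,\chi(90)$ are, row by row:
\begin{center}
\begin{tabular}{ccc}
\verb|+-+++---+-| & \verb|++++++---+| & \verb|----+-+-+-| \\
\verb|--++-++++-| & \verb|-+++++-++-| & \verb|-+--++--++| \\
\verb|-+-++-+--+| & \verb|--+-+---++| & \verb|++----+---|
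\end{tabular}
\end{center}
The longest runs of one sign are $11,\dots,16$ and $88,\dots,93$, and the values around $0$ are $-,+,0,+,-$. So $\{0,\dots,7\}$ is mixed. It is the image of $\{0,1\}^3$ under $\lambda(x,y,z)=x+2y+4z$. By Lemma~\ref{residue}, a residue coloring of $\{0,\dots,181\}^3$ has no monochromatic axes-parallel cube of side at most $180$. The vertices of the one remaining cube are free, and we give two of them different colors. \qed

\medskip
These primes were chosen for ease of checking, and the bounds are not meant to be close to the true values.

\section{Implications in discrete geometry}

The first assertion below depends on Theorem~\ref{th:BE}. For squares, it lowers the bound $14$ in Corollary 9.2(4) of \cite{DP} to the optimal one.

\begin{cor}
Let $1\le a\le b$ be integers. Every $2$-coloring of $\Z^2$ contains infinitely many monochromatic sets $z+dR_{a,b}$ with $1\le d\le13$. Some $2$-coloring contains none with $1\le d\le12$.
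\end{cor}

{\bf Proof}: Apply Theorem~\ref{th:BE} to infinitely many disjoint translates of $\{(ai,bj)\mid 0\le i\le14,\ 0\le j\le13\}$. Each has $14$ rows, so the ratio obtained is at most $13$. For the second assertion take $w\circ\pi$. \qed

\end{document}
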